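# Polynomial Chaos Models of Hardening Oscillators: Spurious Instability and a Quadratic Law for the Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory optimization with generalized Polynomial Chaos (gPC) replaces an uncertain mechanical system by a deterministic Lagrangian model of order $K$. We determine how $K$ must grow with the horizon $T$. The setting is one uniformly distributed parameter, and motions whose domain of analyticity in that parameter shrinks like $1/T$, as in analytic integrable systems. Such motions can be represented with $K=O(T\log T)$. We prove that for the gPC model an order of size $T^2$ is sufficient and, in the worst case over external loads, necessary.

The lower bound holds for every undamped analytic oscillator with one degree of freedom and unit mass that is hardening, has an uncertain frequency, and has infinitely many harmonics. Examples are the Duffing oscillator and the rotating pendulum. Although the oscillator is integrable, its model is exponentially sensitive to initial data. A parameter-dependent load of size $e^{-c\sqrt K}$, which barely affects the oscillator, causes errors of order one in the model's state and energy variance at a time of order $\sqrt K$.

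## Nomenclature

| Symbol | Meaning |
|---|---|
| $\xi$ | Random parameter, uniform on $[-1,1]$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_\infty$ | Mean-square and maximum norms in $\xi$ |
| $X_K$, $P$ | Polynomials of degree at most $K$, and the orthogonal projection onto them |
| $q$, $Q$ | Exact motion and gPC solution |
| $F$ | External load |
| $q^0$, $\Omega$ | Free motion of the oscillator and its frequency |
| $H$ | Energy of the oscillator |
| $\mathcal E(\tau)$ | Bernstein ellipse with parameter $e^\tau$ |
| $c$, $C$ | Positive constants independent of $K$ and $T$ |

## I. Introduction

An optimizer that plans with a surrogate model needs the model to stay accurate over the whole horizon. Boutselis, Pan, De La Torre and Theodorou [1] plan the motion of uncertain mechanical systems with the gPC Galerkin model [2]. They show that this model is again Lagrangian, and they use variational integrators to propagate it over long times. They also point out that its accuracy deteriorates with time and that a higher order only delays the deterioration. This paper asks how long a model of a given order can be trusted.

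The usual explanation of the deterioration is approximation-theoretic. If a frequency $\Omega(\xi)$ is uncertain, the state contains the factor $e^{i\Omega(\xi)t}$, and resolving it takes a degree proportional to $t$. The error estimates of Wan and Karniadakis [4] and Gottlieb and Xiu [5] for linear transport fit this picture. Pasini and Sahai [3] proved that gPC preserves Hamiltonian structure and that any fixed order eventually fails for a harmonic oscillator. They also observed numerically that a chaotic system has a chaotic model. Branicki and Majda [6] documented failures for systems with intermittent instabilities. Proposed remedies include bases that are updated in time [7], [8].

Approximability of the exact motion does not, however, imply accuracy of the model, because the model has its own dynamics. Galerkin projection can destabilize equilibria [9], and truncated fluid equations develop spurious oscillations once the solution is no longer resolved [10], [11]. It is less clear that anything can go wrong when the system is integrable, the projection preserves the Lagrangian structure, and the motion is resolved to exponential accuracy.

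We show that it can, and we determine the resulting cost. Consider one uniform parameter and motions that are analytic in it up to a distance of order $\sigma/(1+t)$.

- For mechanical systems with any number of degrees of freedom and Lipschitz coefficients near the motion, the model is exponentially accurate up to time $c\sqrt{\sigma K}$ (Theorem III.1).
- For undamped hardening oscillators satisfying Assumption II.1, the model amplifies perturbations exponentially, at a rate independent of $K$, on horizons between $(\log K)^3$ and $c\sqrt K$. The oscillator amplifies them at most linearly (Theorem IV.1).
- For these oscillators and all small $\sigma$, an exponentially small load that depends on $\xi$ produces an error of order one at time $C\sqrt{\sigma K}$. The worst-case order is therefore of size $T^2/\sigma$. For loads that are only uniformly smooth in $\xi$, no power of $T$ suffices (Theorem IV.2).

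On the same analytic class, collocation needs only $K=O(T\log T)$. To our knowledge, neither the instability nor this separation has been proved before. The proofs use three established techniques: Strang's argument for convergence to smooth solutions [12], Grenier's construction of instabilities from accurate approximate solutions [13], and power series for unstable manifolds [14]. The new ingredient is a one-sided Hill equation that describes the model at its resolution limit.

Section II states the problem, Section III proves the upper bound, and Section IV establishes the instability and the lower bound. Section V gives examples, Section VI discusses limitations, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem formulation and preliminaries

### A. Problem statement

Let $q\in\mathbb R^N$ obey the forced Euler–Lagrange equations of $L=\frac12\dot q^\top M(q,\xi)\dot q-V(q,\xi)$, written as

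$$M(q,\xi)\ddot q+B(q,\dot q,\xi)=F(t,\xi).\tag{1}$$

The gPC model of [1, Lemma III.1] has the Lagrangian $\mathbb E[L]$, restricted to $Q(t,\cdot)\in X_K^N$. Its equations are

$$P\big[M(Q,\xi)\ddot Q+B(Q,\dot Q,\xi)-F\big]=0.\tag{2}$$

Unless stated otherwise, $(Q,\dot Q)(0)=(Pq,P\dot q)(0)$. We study

$$\operatorname{err}_K(t)=\|Q(t)-q(t)\|+\|\dot Q(t)-\dot q(t)\|.$$

### B. Legendre chaos and analytic motions

For complex $\xi$, let $g(\xi)=\log|\xi+\sqrt{\xi^2-1}|$, with the root chosen so that $g\ge0$. Put $\mathcal E(\tau)=\{g<\tau\}$. The boundary of this ellipse is at distance at least $\tau^2/2$ from $[-1,1]$. Also, $g(\xi)\ge|\operatorname{Im}\xi|/2$ when $|\operatorname{Im}\xi|\le1$.

The classical inequalities of Nikolskii, Markov and Bernstein state that every $p\in X_K$ satisfies

$$\|p\|_\infty\le(K+1)\|p\|,\qquad \|p'\|_\infty\le K^2\|p\|_\infty,\qquad |p(\xi)|\le e^{Kg(\xi)}\|p\|_\infty.\tag{3}$$

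If $f$ is holomorphic on $\mathcal E(\tau)$ and $|f|\le m$ there, then [15, Theorem 8.2]

$$\min_{p\in X_K}\|f-p\|_\infty\le2m\tau^{-1}e^{-\tau K}.\tag{4}$$

Let $0<\sigma\le1$. We call a motion **$\sigma$-regular with constant $C_0$** if, for every $t\ge0$, the functions $q,\dot q,\ddot q$ extend holomorphically to $\mathcal E(\sigma/(1+t))$ and satisfy there

$$|q|\le C_0(1+t),\qquad|\dot q|+|\ddot q|\le C_0.$$

An analytic family of periodic or quasi-periodic motions with frequencies $\Omega(\xi)$ is $\sigma$-regular for all small $\sigma$. Indeed, $|\operatorname{Im}\Omega(\xi)t|\le C\sigma$ on these ellipses.

By (4), a $\sigma$-regular motion satisfies

$$\min_{p\in X_K^N}\|\partial_t^kq(t)-p\|_\infty\le C\sigma^{-1}T^2e^{-\sigma K/(2T)}\qquad(k\le2,\ t\le T,\ T\ge1).\tag{5}$$

### C. Hardening oscillators

The lower bounds concern the scalar equation and its model,

$$\ddot q+V'(q,\xi)=F,\qquad \ddot Q+PV'(Q,\xi)=PF,\tag{6}$$

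where primes on $V$ denote derivatives in $q$. The energy is $H=\frac12\dot q^2+V$.

**Assumption II.1.** The free motion ($F=0$) is $q^0(t,\xi)=U(\Omega(\xi)t,\xi)$. The functions $V$ and $U$ are real analytic on $\mathbb R\times[-1,1]$, and $\Omega>0$ is real analytic on $[-1,1]$. Either $U(\varphi,\xi)$ is $2\pi$-periodic in $\varphi$, or both $U-\varphi$ and $V$ are $2\pi$-periodic in their first argument. At some $\xi_0\in(-1,1)$ the following hold.

1. The frequency is uncertain: $\Omega'(\xi_0)\ne0$.
2. The orbit is hardening: among neighboring orbits of the fixed potential $V(\cdot,\xi_0)$, the frequency has a positive derivative with respect to the energy.
3. The function $\partial_\varphi U(\cdot,\xi_0)$ is not a trigonometric polynomial.

Loaded motions always start from the initial data of $q^0$. Replacing $\xi$ by $-\xi$ if necessary, we assume $\Omega'(\xi_0)>0$.

## III. Accuracy of Polynomial Chaos representations

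Let $y(t,\xi)$ be twice continuously differentiable in $t$. We say that $y$ satisfies the **tube condition** with constant $C_0$ if $|\ddot y|\le C_0$ and, on the set $|q-y|+|v-\dot y|\le1$,

- the symmetric matrix $M$ satisfies $C_0^{-1}\le M\le C_0$, and
- $M$ and $B$ are $C_0$-Lipschitz in $(q,v)$.

The following lemma is used for both the upper and the lower bound.

**Lemma III.1.** *Fix $C_0$, $N$ and a partition of $[-1,1]$ into finitely many intervals. There are $\Lambda\ge1+C_0$ and $C$ such that the following holds for large $K$. Let $y$ satisfy the tube condition on $[t_0,T]$, where $t_0\ge0$. Suppose that $|y|+|\dot y|\le K$, and that $y,\dot y$ are $K^2$-Lipschitz in $\xi$ on each interval. Given data for (2) at $t_0$, put*

$$d(t)=\big\|P[M(y)\ddot y+B(y,\dot y)-F]\big\|+\sum_{k=0}^2\|(1-P)\partial_t^ky\|,$$

$$\varepsilon=e^{\Lambda T}\big(\|Q-y\|+\|\dot Q-\dot y\|\big)(t_0)+(1+T)\sup_{t_0\le t\le T}e^{\Lambda(T-t)}d(t).$$

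*If $\varepsilon\le K^{-3}$, then $Q$ exists on $[t_0,T]$ and satisfies*

$$\|Q-y\|+\|\dot Q-\dot y\|\le C\varepsilon,\qquad \|Q-y\|_\infty+\|\dot Q-\dot y\|_\infty\le CK^{4/3}\varepsilon^{2/3}.$$

*Proof.* Let $z=Q-Py$ and $\mathcal R=M(y)\ddot y+B(y,\dot y)-F$. By (2),

$$P[M(Q)\ddot z]=P\big[-\mathcal R+B(y,\dot y)-B(Q,\dot Q)+(M(y)-M(Q))\ddot y+M(Q)(1-P)\ddot y\big].$$

While $(Q,\dot Q)$ stays in the tube, testing with $\ddot z$ gives $\|\ddot z\|\le C(\|z\|+\|\dot z\|+d)$. Gronwall's inequality gives the first estimate.

That estimate implies $\|Q\|+\|\dot Q\|\le CK$. By (3), the functions $Q-y$ and $\dot Q-\dot y$ are then $CK^4$-Lipschitz on each interval. If such a function has maximum modulus $m$, its modulus exceeds $m/2$ on an interval of length $c\min(1,mK^{-4})$. Hence

$$m^2\min(1,mK^{-4})\le C\varepsilon^2,$$

which gives the second estimate. The same argument applies at $t_0$. The resulting bound is $O(K^{-2/3})$, so the solution starts inside the tube and never reaches its boundary. ∎

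**Theorem III.1.** *Let $q$ solve (1), be $\sigma$-regular and satisfy the tube condition, both with constant $C_0$. There is $c_0>0$, depending only on $C_0$ and $N$, such that for $K\ge K_0(\sigma,C_0,N)$ and $1\le T\le c_0\sqrt{\sigma K}$,*

$$\sup_{t\le T}\operatorname{err}_K(t)\le e^{-\sigma K/(4T)}.$$

*Proof.* Take $c_0=(8\Lambda)^{-1/2}$ and apply Lemma III.1 with $y=q$. Cauchy's estimate bounds the Lipschitz constants by $C\sigma^{-2}T^3$, which is at most $K^2$ for large $K$. By (5),

$$\varepsilon\le C\sigma^{-1}T^3e^{\Lambda T-\sigma K/(2T)}\le C\sigma^{-1}T^3e^{-3\sigma K/(8T)}.$$

Since $\sigma K/T\ge\sqrt{\sigma K}/c_0$, the prefactor is absorbed for large $K$. ∎

**Proposition III.1.** *Replace the expectations defining (2) by Gauss quadrature with exactly $K+1$ nodes, and interpolate the initial data at these nodes. For a $\sigma$-regular solution satisfying the tube condition, the error on $[0,T]$ is at most $C\sigma^{-1}T^2e^{-\sigma K/(2T)}$, for all $K$ and all $T\ge1$.*

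*Proof.* Nodal values are coordinates on $X_K$, so the equations reduce to (1) at each node (compare [16]). Thus $Q$ interpolates $q$. The quadrature is exact for $|Q-p|^2$ when $p\in X_K^N$, so $\|Q-p\|\le\|q-p\|_\infty$. The same holds for the velocities. Now use (5). ∎

The two estimates differ by the Gronwall factor $e^{\Lambda T}$. The next section shows that exponential amplification really occurs.

## IV. Instability of Polynomial Chaos-based oscillators

Assumption II.1 holds throughout this section.

The mechanism is as follows. A perturbation of the free motion carries harmonics $e^{ij\Omega(\xi)t}$, whose wavenumbers in $\xi$ are spaced by $\Omega' t$. If the perturbation is close to the resolution limit, then $P$ keeps the harmonics $j\le J$ and removes the others. The variational equation of a nonlinear oscillator lies on a stability boundary. For a hardening oscillator, removing harmonics moves it to the unstable side.

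### A. The one-sided Hill equation

Put $A=V''(U(\varphi,\xi),\xi)$. On $2\pi$-periodic functions define

$$\mathcal L(s)=(s+\Omega\partial_\varphi)^2+A.$$

Let $\Pi_J$ be the projection onto the harmonics $j\le J$. Let $\mathcal L_J(s)$ be the restriction of $\Pi_J\mathcal L(s)$ to the range of $\Pi_J$. These operators have compact resolvent.

**Lemma IV.1.** *For every large $J$ there are $\mu(\xi)$ and $\psi(\cdot,\xi)\ne0$, holomorphic near $\xi_0$, with*

$$\mathcal L_J(\mu)\psi=0,\qquad\operatorname{Re}\mu(\xi_0)>0.$$

*At $\xi_0$, both $\mathcal L(x)$ and $\mathcal L_J(\mu+x)$ are invertible for every real $x>0$.*

*Proof.* We first work at $\xi=\xi_0$, and write $\langle\cdot,\cdot\rangle$ for the normalized inner product on the circle.

*The full equation.* Since the orbit is hardening, neighboring orbits can be parametrized by their frequency. Let $v=\partial_\varphi U$, and let $U_\Omega$ be the derivative along this family. Both are periodic. Differentiating $\Omega^2\partial_\varphi^2U+V'(U)=0$ gives

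$$\mathcal L(0)v=0,\qquad\mathcal L(0)U_\Omega=-2\Omega\,\partial_\varphi v.\tag{7}$$

The solutions of the variational equation are spanned by $v(\Omega t)$ and $tv(\Omega t)+U_\Omega(\Omega t)$. An element $f$ of $\ker\mathcal L(s)$ gives the solution $e^{st}f(\Omega t)$. Therefore $\ker\mathcal L(0)=\mathbb Cv$, and $\mathcal L(s)$ is invertible whenever $\operatorname{Re}s\ne0$.

The operator

$$\mathcal H(\nu)=-\mathcal L(i\nu)=\mathcal H(0)-2i\nu\Omega\partial_\varphi+\nu^2$$

is self-adjoint for real $\nu$. Its simple eigenvalue $0$ at $\nu=0$ continues to a holomorphic eigenvalue $\zeta(\nu)$ [17, Chapter VII]. By (7),

$$\mathcal H(\nu)(v+i\nu U_\Omega)=\nu^2(v+2\Omega\partial_\varphi U_\Omega)+O(\nu^3).$$

It follows that

$$\zeta(\nu)=\frac{\nu^2}{\langle v,v\rangle}\,\frac{d}{d\Omega}\big(\Omega\langle v,v\rangle\big)+O(\nu^3).\tag{8}$$

The quantity $\Omega\langle v,v\rangle$ is the action of the orbit, and its derivative with respect to the energy is $1/\Omega$. By hardening, the coefficient of $\nu^2$ in (8) is positive.

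Choose $\epsilon_1,r_1>0$ with the following properties. For $|\nu|\le r_1$, the circle of radius $\epsilon_1$ about $0$ avoids the spectrum of $\mathcal H(\nu)$ and encloses only $\zeta(\nu)$. Moreover, $\zeta$ vanishes in $|\nu|\le r_1$ only at $0$. In particular, $\zeta(\nu)>0$ for real $\nu\neq0$ in this disc.

*The truncated equation.* Let $\mathcal H_J(\nu)=-\mathcal L_J(i\nu)$. Extend it to the harmonics $j>J$ by the diagonal entries $(\nu+j\Omega)^2$, which are large. The extension differs from $\mathcal H(\nu)$ by $A-\Pi_JA\Pi_J$. This difference tends strongly to zero, so its product with the compact resolvent of $\mathcal H(\nu)$ tends to zero in norm. The resolvents therefore converge in norm, locally uniformly in $\nu$ and in the spectral parameter.

For large $J$, the same circle thus encloses exactly one eigenvalue $\zeta_J(\nu)$ of $\mathcal H_J(\nu)$. It is simple, it is holomorphic in $\nu$, and it converges uniformly to $\zeta(\nu)$. For real $\nu$, both operators have the same number $n_-$ of eigenvalues below $-\epsilon_1$. Since $\mathcal H_J$ is a compression of $\mathcal H$, the min–max principle gives

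$$\zeta_J(\nu)\ge\zeta(\nu)\qquad(-r_1\le\nu\le r_1).$$

We claim that $\zeta_J(0)>0$. Otherwise, the quadratic form of $\mathcal H(0)$ is nonpositive on a subspace of the range of $\Pi_J$ of dimension $n_-+1$. This subspace must contain the kernel vector $v$. If it did not, adjoining $v$ would give a nonpositive subspace of dimension $n_-+2$, contrary to min–max. So $v$ has no harmonics above $J$. Being real, $v$ is then a trigonometric polynomial, which is excluded.

Hence $\zeta_J$ has no real zero in the disc. By Rouché's theorem it has exactly two zeros there, and both tend to $0$ as $J\to\infty$. They are nonreal and conjugate, and therefore simple. Let $\nu_J$ be the zero with negative imaginary part, and set $\mu=i\nu_J$. The implicit function theorem and analytic perturbation theory continue $\mu$ and its eigenfunction holomorphically in $\xi$.

*Invertibility.* If $x>0$ and $|\mu+x|<r_1$, then $\mathcal L_J(\mu+x)$ is invertible, because $\zeta_J$ has no further zero. For large $J$, the remaining points $s=\mu+x$ satisfy $\operatorname{Re}s\ge r_1/2$ and $|\operatorname{Im}s|\le r_1$. When $(\operatorname{Re}s)^2>2\max|A|$, a Neumann series gives invertibility. On the compact set that is left, it follows from the invertibility of $\mathcal L(s)$ and the resolvent convergence. ∎

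### B. A nonlinear growing solution

Fix such a $J\ge1$. For functions of $\xi$, write $f^*(\xi)=\overline{f(\bar\xi)}$. We consider series

$$W=\sum W_{abj}(\xi)\,\alpha^a\beta^be^{ij\varphi},\qquad a,b\ge0,\quad n=a+b\ge1,\quad j\in\mathbb Z.$$

The indices that the model will retain form the set

$$S=\{a=b\}\cup\{a=b+1,\ j\le J\}\cup\{a=b-1,\ j\ge-J\}.$$

Let $\mathcal D=\Omega\partial_\varphi+\mu\alpha\partial_\alpha+\mu^*\beta\partial_\beta$.

**Lemma IV.2.** *There are a disc $D$ centered at $\xi_0$, constants $\varrho,\sigma_1>0$, and series $W$ and $R$ with coefficients holomorphic on $D$, such that*

$$\mathcal D^2W+V'(U+W)-V'(U)=R.\tag{9}$$

*All indices of $W$ lie in $S$, and no index of $R$ does. The coefficient of $\alpha$ in $W$ is $\psi$, and $W_{b,a,-j}=W_{abj}^*$. On $D$,*

$$|W_{abj}|+|R_{abj}|\le C\varrho^{-n}e^{-\sigma_1|j|}.$$

*Proof.* See Appendix A. ∎

### C. Wave packets at the resolution limit

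Let $I=[\xi_0-r,\xi_0+r]\subset(-1,1)$, and let $I'$ be its middle half. Put $\Sigma=I+i[-r,r]$. We take $r$ so small that $\Sigma\subset D$ and, on $\Sigma$,

$$0<\Omega_1\le\operatorname{Re}\Omega'\le\Omega_2,\qquad\operatorname{Re}\mu,\ \operatorname{Re}\mu^*\ge\gamma>0.$$

Define

$$Z(\xi)=\xi-i\sqrt{1-\xi^2},\qquad w(\xi)=\sqrt{T/\pi}\int_{I'}e^{-T(\xi-x)^2}dx.$$

The function $Z^K=e^{-iK\arccos\xi}$ oscillates at the resolution limit of $X_K$, and $w$ is an analytic window. For $0<\delta\le\varrho/(2e)$, we substitute

$$\alpha=\delta\,w\,Z^Ke^{-i(J+1/2)\Omega T}e^{\mu(t-T)},\qquad\beta=\alpha^*,\qquad\varphi=\Omega t.\tag{10}$$

After this substitution, $\partial_t$ acts as $\mathcal D$, and $W$ is real on $I$. The factor containing $J+1/2$ places the resolution limit between the harmonics $J$ and $J+1$.

The next lemma says that $P$ selects the indices in $S$, with an error small enough to overcome any prescribed Gronwall factor.

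**Lemma IV.3.** *Fix $r,\delta$ as above and $\Lambda\ge1$. There are $\vartheta\in(0,\frac12)$ and $c,c_1>0$ such that the following holds for large $K$, whenever $(\log K)^3\le T\le c_1\sqrt K$ and $(1-\vartheta)T\le t\le T$. Let $G$ be a series evaluated by (10), with coefficients holomorphic on $D$ and bounded by $C(n+|j|)^2\varrho^{-n}e^{-\sigma_1|j|}$. Put*

$$\epsilon(t)=Ke^{-c\sqrt T}e^{-\Lambda(T-t)}.$$

*If all indices of $G$ lie in $S$, then $\|(1-P)(\mathbf 1_IG)\|\le C'\epsilon(t)$. If none does, then $\|P(\mathbf 1_IG)\|\le C'\epsilon(t)$.*

*Proof.* See Appendix B. ∎

### D. Instability and the sharp order

**Theorem IV.1.** *Under Assumption II.1 there are positive constants $\gamma_0,\delta_0,\sigma_0,c_1,C_0$ such that the following holds for all large $K$ and all $T$ with*

$$(\log K)^3\le T\le c_1\sqrt K.$$

*(i) Let $F=0$. At some $t\in[T/2,T]$, the Jacobian of $(Q,\dot Q)(t)$ with respect to $(Q,\dot Q)(0)$ has mean-square operator norm at least $e^{\gamma_0T/2}$. For the oscillator, the corresponding Jacobian is $O(1+t)$, uniformly in $\xi$.*

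*(ii) There is a smooth real load $F(t,\xi)$ with the following properties.*

- *For $t\notin[T/2,T+1]$, we have $F=0$ and $q=q^0$.*
- *Let $\sigma\in(0,\sigma_0]$ satisfy $\sigma K\le\gamma_0T^2/4$. Then $q$ is $\sigma$-regular and satisfies the tube condition, both with constant $C_0$. Moreover, $F(t,\cdot)$ is holomorphic on $\mathcal E(\sigma/(1+t))$, and on this ellipse*

$$|F|+|q-q^0|+|\dot q-\dot q^0|\le e^{-\gamma_0T/3}.\tag{11}$$

- *At time $T$,*

$$\operatorname{err}_K(T)\ge\delta_0,\qquad\operatorname{Var}H(Q,\dot Q,\xi)\ge\operatorname{Var}H(q,\dot q,\xi)+\delta_0.\tag{12}$$

*The bounds (12) also hold for any solution of the model with this load that is started at a time $t_0\in[0,T/2]$ with error at most $e^{-K^{2/3}}$.*

*Proof.* See Appendix C. ∎

**Theorem IV.2.** *Under Assumption II.1, let $0<\sigma\le\min(\sigma_0,\gamma_0c_1^2/4)$ and $T_K=2\sqrt{\sigma K/\gamma_0}$. Call a load admissible if it is holomorphic and bounded by $e^{-\gamma_0t/4}$ on $\mathcal E(\sigma/(1+t))$, and its motion is $\sigma$-regular and satisfies the tube condition, both with constant $C_0$.*

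*(i) As $K\to\infty$, the error on $[0,c_0\sqrt{\sigma K}]$ tends to zero uniformly over admissible loads. For every large $K$, some admissible load gives (12) at time $T_K$.*

*(ii) A single admissible load gives (12) at time $T_K$ for infinitely many $K$.*

*(iii) There is a single smooth load, all of whose $\xi$-derivatives of order $k\ge0$ tend uniformly to zero as $t\to\infty$, that gives (12) at time $(\log K)^3$ for infinitely many $K$.*

*Proof.* Part (i) combines Theorem III.1 with Theorem IV.1(ii) for $T=T_K$. Denote the resulting load by $F_K$.

For (ii), we choose $K_1<K_2<\cdots$ inductively and set $F=\sum_iF_{K_i}$. Suppose that $K_1,\dots,K_i$ have been chosen, and let $t_0=T_{K_i}+1$. Apply Theorem III.1 to the sum of the first $i$ loads. For large $K$ it gives

$$\operatorname{err}_K(t_0)\le e^{-\sigma K/(4t_0)}\le e^{-K^{2/3}}.$$

Choose such a $K=K_{i+1}$ with $T_K/2>t_0$. The time windows of the loads are then disjoint, and the exact motion returns to $q^0$ after each window. Hence $F$ is admissible. The last assertion of Theorem IV.1 gives (12) for $K_{i+1}$, and the later loads act only after $T_{K_{i+1}}$.

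For (iii), repeat the construction with $T=(\log K)^3$, and use (11) with $\sigma=1/K$. In the induction step, apply Theorem III.1 with $\sigma=1/K_i$. Cauchy's estimate gives

$$\|\partial_\xi^kF_K\|_\infty\le k!\,(2K^4)^ke^{-\gamma_0(\log K)^3/3},$$

which tends to zero for each $k$. ∎

**Remark IV.1.** Fix a tolerance below $\delta_0$, and let $T$ be large. By (i), every order $K\ge T^2/(c_0^2\sigma)$ meets the tolerance on $[0,T]$ for all admissible loads. Every sufficiently large order with $K\le\gamma_0T^2/(4\sigma)$ misses it for some admissible load. At the failure time $T_K$, collocation of the same order has error at most $e^{-c\sqrt{\sigma K}}$ for large $K$, by Proposition III.1.

## V. Examples

### A. Example: Duffing oscillator

Consider the undamped version of the first example in [1],

$$\ddot q+\lambda q+q^3=F,\qquad q(0)=x_0,\quad\dot q(0)=0.$$

Let $\lambda$ and $x_0$ be positive on $[-1,1]$. Suppose that one of them is constant and the other is a nonconstant affine function of $\xi$. The period is

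$$4\int_0^{\pi/2}\Big(\lambda+\tfrac12x_0^2(1+\sin^2\theta)\Big)^{-1/2}d\theta.$$

It is analytic and has negative derivatives in both $\lambda$ and $x_0$. This gives conditions 1 and 2 of Assumption II.1. A trigonometric polynomial of degree $m\ge1$ cannot solve the free equation, because its cube has degree $3m$. This gives condition 3. Theorems IV.1 and IV.2 therefore apply.

In this example, Gauss quadrature with $2K+1$ nodes evaluates the projected restoring force exactly. That implementation has the instability of Theorem IV.1. The less accurate rule with $K+1$ nodes satisfies Proposition III.1.

### B. Example: rotating pendulum

Consider $\ddot q+\sin q=F$ with $q(0)=0$ and $\dot q(0)=v_0$. Let $v_0>2$ be a nonconstant affine function of $\xi$. The period is

$$\int_0^{2\pi}(v_0^2-2+2\cos q)^{-1/2}dq,$$

which has a negative derivative in $v_0$. The free velocity $p=\dot q$ is nonconstant and satisfies $\ddot p+\frac12p(p^2-v_0^2+2)=0$. The same degree argument shows that $p$ is not a trigonometric polynomial. Assumption II.1 holds again.

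## VI. Discussion

The loads in Theorems IV.1(ii) and IV.2 depend on $\xi$ and are constructed to excite the instability. The quadratic law is therefore a worst-case statement. For the unloaded oscillator we prove exponential sensitivity, but we do not prove that its own truncation error grows to order one by time $C\sqrt K$. We also leave open whether a control independent of $\xi$ can produce such an error.

The lower bound requires an undamped oscillator and a uniform parameter. It does not cover the damped Gaussian simulations of [1]. We have not estimated the constants numerically, and $\gamma_0$ may be small. Hardening is essential to the proof: for a softening orbit the sign in (8) is reversed, and the two zeros of $\zeta_J$ are real.

The instability belongs to the continuous-time model. For fixed $K$ and $T$, every convergent integrator, variational or not, reproduces (12) with $\delta_0/2$ once its step is small enough. The lower bound also applies to total-degree chaos in several independent uniform parameters. If the data depend on only one parameter, then so does the solution of the model.

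## VII. Conclusion

For one uniform parameter and motions with the analytic regularity of integrable systems, the Lagrangian gPC model is accurate up to a time of order $\sqrt K$. For the hardening oscillators of Assumption II.1, this horizon is sharp in the worst case over exponentially small loads. The cause is an instability created by the truncation, which acts while the exact motion is still resolved to exponential accuracy.

## Appendix A. Construction of the growing solution

We prove Lemma IV.2. Let $\mathcal W$ be the Banach algebra of Fourier series with norm $\sum_j|f_j|e^{\sigma_1|j|}$. For small $\sigma_1$ and a small disc $D$, Cauchy's estimates give

$$\|V^{(k+1)}(U)/k!\|_{\mathcal W}\le C^{k+1}\qquad(\xi\in D,\ k\ge0).\tag{13}$$

*The linear operators.* Each of $\mathcal L(s)$ and $\mathcal L_J(s)$ is a diagonal operator with entries of size $j^2$, plus a bounded operator. It is therefore Fredholm of index zero on its natural domain in $\mathcal W$. Consequently, invertibility in $L^2$ implies invertibility in $\mathcal W$.

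The eigenfunction $\psi$ belongs to $\mathcal W$ and is holomorphic in $\xi$ with values there. To see this, choose $j_0$ with $|\mu+ij\Omega|^2>2\|A\|_{\mathcal W}$ for $|j|>j_0$. A Neumann series expresses these harmonics of $\psi$ in terms of the finitely many others. It converges both in $L^2$ and in $\mathcal W$.

Let

$$W^1=\alpha\sum_j\psi_je^{ij\varphi}+\beta\sum_j\psi_j^*e^{-ij\varphi},$$

and let $\Pi_S$ retain the indices in $S$. By Lemma IV.1, $\Pi_S(\mathcal D^2+A)W^1=0$.

On the coefficient of $\alpha^a\beta^b$, the operator $\Pi_S(\mathcal D^2+A)$ acts as

- $\mathcal L(a(\mu+\mu^*))$, if $a=b$;
- $\mathcal L_J(\mu+b(\mu+\mu^*))$, if $a=b+1$;
- the conjugate of the operator for $(b,a)$, if $a=b-1$.

For $n\ge2$, all these operators are invertible at $\xi_0$, by Lemma IV.1. Shrink $D$ so that $\operatorname{Re}(\mu/\Omega)$ and $\operatorname{Re}(\mu^*/\Omega)$ have a positive lower bound. Then $|a\mu+b\mu^*+ij\Omega|\ge cn$ for all $j$. A Neumann series bounds the inverses uniformly for large $n$. After shrinking $D$ again, the finitely many remaining inverses are uniformly bounded as well.

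*The nonlinear equation.* Give the series $W$ the algebra norm

$$\|W\|_\varrho=\sum\varrho^ne^{\sigma_1|j|}|W_{abj}|.$$

The inverses above define an operator $\mathcal G$ on series with indices in $S$ and $n\ge2$. Its norm is bounded independently of $\varrho$ and of $\xi\in D$.

Let $\mathcal N(W)=V'(U+W)-V'(U)-AW$. By (13), on a ball of radius $C\varrho$ this map has size $O(\varrho^2)$ and Lipschitz constant $O(\varrho)$. Its values contain only terms with $n\ge2$. Since $\|W^1\|_\varrho=O(\varrho)$, the equation

$$W=W^1-\mathcal G\,\Pi_S\mathcal N(W)$$

has a unique solution in such a ball for small $\varrho$, by the contraction principle. The iterates converge uniformly in $\xi$, so the solution is holomorphic. They also preserve the symmetry $W_{b,a,-j}=W_{abj}^*$.

The operator $\mathcal D$ is diagonal on monomials. Hence (9) holds with

$$R=(1-\Pi_S)\big(V'(U+W)-V'(U)\big).$$

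The norms $\|W\|_\varrho$ and $\|R\|_\varrho$ are bounded on $D$, which gives the coefficient estimates. ∎

## Appendix B. Action of the projection on wave packets

We prove Lemma IV.3. Write $l=a-b$, $\eta=|\operatorname{Im}\xi|$ and $\omega=\Omega_1/4$. Under (10), a monomial becomes

$$m_{abj}=(\delta w)^ne^{(a\mu+b\mu^*)(t-T)}Z^{lK}e^{i\kappa\Omega},\qquad\kappa=jt-l(J+\tfrac12)T.$$

Terms with $l<0$ are conjugates of terms of the same kind with $l>0$, so we assume $l\ge0$. Choose

$$\vartheta=\min\Big\{\frac1{4(J+1)},\ \frac{r^2}{2\gamma},\ \frac{r^2}{8\Lambda},\ \frac{\omega^2\gamma}{4\Lambda^2}\Big\}.$$

**High harmonics.** Let $j_*=K/(8\Omega_2T)$. On $I$ we have $|m_{abj}|\le\delta^n$. The terms with $|j|>j_*$ therefore contribute at most $Ce^{-\sigma_1j_*/2}$. For small $c_1$, this is at most $Ce^{-2\Lambda T}$, which is within the required bound.

From now on $|j|\le j_*$. Since $T/K\to0$, for large $K$ we have

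$$\Omega_2|\kappa|\le\tfrac14K\max(1,l-1).\tag{14}$$

**A contour estimate.** On the upper half of $\Sigma$ we have $|Z|=e^{-g}$, and on the lower half $|Z|=e^{g}$. The number $\operatorname{Im}\Omega$ has the sign of $\operatorname{Im}\xi$, and its modulus lies between $\Omega_1\eta$ and $\Omega_2\eta$. For real $x$, the window satisfies

$$|w(x\pm i\eta)|\le e^{T\eta^2}w(x),\qquad 0<w(x)\le1,\qquad w(\xi_0\pm r)\le e^{-Tr^2/4}.$$

Define the height

$$\eta_t=\sqrt{\frac{1+\gamma(T-t)}{T}}.$$

It is at most $r$ for large $T$. For $\eta\le\eta_t$,

$$\big|(\delta w)^ne^{(a\mu+b\mu^*)(t-T)}\big|\le\big(e\delta\,w(\operatorname{Re}\xi)\big)^n.$$

Suppose that $\Theta$ is holomorphic on $\Sigma$ and that, on one of the two halves of $\Sigma$,

$$|Z^{lK}e^{i\kappa\Omega}\Theta|\le C_\Theta\,e^{-(\omega T+k/2)\eta}\tag{15}$$

for some integer $k\ge0$. Replace $I$ by the other three sides of the rectangle of height $\eta_t$ in that half. Cauchy's theorem gives

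$$\Big|\int_IG_{abj}m_{abj}\Theta\,d\xi\Big|\le CC_\Theta(e\delta)^n\sup_D|G_{abj}|\Big(e^{-(\omega T+k/2)\eta_t}+\frac{e^{-Tr^2/4}}{1+k}\Big).\tag{16}$$

Since $T-t\le\vartheta T$, the choice of $\vartheta$ implies

$$\omega T\eta_t\ge\frac\omega2\sqrt T+\frac\omega2\sqrt{\gamma T(T-t)}\ge\frac\omega2\sqrt T+\Lambda(T-t),\qquad\frac{Tr^2}4\ge\frac{Tr^2}8+\Lambda(T-t).\tag{17}$$

**Indices outside $S$.** Take $\Theta=p\in X_K$ with $\|p\|=1$, and use the upper half of $\Sigma$. By (3),

$$|Z^{lK}p|\le(K+1)e^{-(l-1)K\eta/2}.$$

- If $l=1$, then $j\ge J+1$. Hence $\kappa\ge T/4$ and $|e^{i\kappa\Omega}|\le e^{-\omega T\eta}$.
- If $l\ge2$, then (14) bounds the left side of (15) by $(K+1)e^{-K\eta/4}$.

In both cases (15) holds with $k=0$ and $C_\Theta=K+1$. Take the supremum over $p$ in (16), and sum over the indices. The sum converges because $e\delta\le\varrho/2$. By (17), the result is the bound on $\|P(\mathbf 1_IG)\|$.

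**Indices in $S$.** Let $f$ be supported in $I$. Compare $Pf$ with the Chebyshev partial sum of degree $K$, and apply Parseval's identity in $\theta=\arccos\xi$. This gives

$$\|(1-P)f\|^2\le C\sum_{k\ge1}\sum_\pm\Big|\int_If\,\Theta_k^\pm\,d\xi\Big|^2,\qquad\Theta_k^\pm=\frac{Z^{\pm(K+k)}}{\sqrt{1-\xi^2}}.$$

Here $l\in\{0,1\}$, and there are three cases.

- For $\Theta_k^+$, use the upper half. By (14), the left side of (15) is at most $Ce^{-(K/4+k/2)\eta}$.
- For $\Theta_k^-$ and $l=0$, the same bound holds on the lower half.
- For $\Theta_k^-$ and $l=1$, we have $j\le J$, so $\kappa\le-T/2$. On the lower half, $|Z^{-k}|\le e^{-k\eta/2}$ and $|e^{i\kappa\Omega}|\le e^{-\omega T\eta}$.

Thus (15) holds with $C_\Theta=C$. The right side of (16) is square summable in $k$, and $\sum_{k\ge1}e^{-k\eta_t}\le\sqrt T$. Summing over the indices and using (17) gives the bound on $\|(1-P)(\mathbf 1_IG)\|$. ∎

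## Appendix C. Proof of Theorem IV.1

Below, $o(1)$ refers to $K\to\infty$, uniformly for $T$ in the stated range.

**Step 1: choice of constants.** Let $H_0(\xi)$ be the energy of the free motion. For real $\xi$ near $\xi_0$, real $\varphi$, and $\beta=\bar\alpha$ small, Taylor's formula gives

$$\big|H(U+W,\ \Omega\partial_\varphi U+\mathcal DW,\ \xi)-H_0-2\operatorname{Re}(\alpha h)\big|\le C_1|\alpha|^2,\tag{18}$$

where

$$h=\Omega\,\partial_\varphi U\,(\mu\psi+\Omega\partial_\varphi\psi)+V'(U)\psi.$$

The function $e^{\mu t}h(\Omega t)$ is the Wronskian of $\dot q^0$ and $e^{\mu t}\psi(\Omega t)$. At $\xi_0$ these are nonzero analytic functions of $t$, one bounded and the other unbounded. Their Wronskian cannot vanish identically. The Fourier coefficients of $h$ therefore satisfy $\sum_j|h_j(\xi)|^2\ge c_2>0$ near $\xi_0$.

The constants $C_1$ and $c_2$ do not depend on $r$ or $\delta$. Choose $r$ and $\delta$ as in Section IV-C, and so small that

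$$2rC_1\|H_0'\|_\infty\le c_2/8,\qquad C_1\delta\le\sqrt{c_2}/2,\qquad |W|+|\mathcal DW|\le1\ \text{ for }|\alpha|\le\delta.$$

Let $\chi$ be a smooth step function with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t\le T$, define

$$y=q^0+\chi(t-t_1)\,\mathbf 1_IW,$$

with $W$ evaluated by (10). The function $y$ satisfies the tube condition with a constant independent of $K$, $T$ and $t_1$. Both $y$ and $\dot y$ are $CK$-Lipschitz in $\xi$ on $I$ and on the two complementary intervals. Also, $|y|+|\dot y|\le CT$. So $y$ meets the hypotheses of Lemma III.1 for large $K$.

Take $\Lambda$ from Lemma III.1, and then $\vartheta$ and $c_1$ from Lemma IV.3. Set

$$t_1=(1-\vartheta)T,\qquad\gamma_0=\gamma\vartheta/2.$$

Choose $\sigma_0$ so small that $q^0$ is $\sigma_0$-regular, with its complex values at a fixed distance from the boundary of the domain of $V$. By (5), after decreasing $c_1$,

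$$\|(1-P)\partial_t^kq^0\|\le e^{-5\Lambda T}\qquad(k\le2,\ t\le T).\tag{19}$$

**Step 2: the load.** Let $\mathcal R=\ddot y+V'(y)$. It vanishes for $t\le t_1$. By (9), it equals $\mathbf 1_IR$ for $t\ge t_1+1$. On $[t_1,t_1+2]$ we have $|\alpha|\le Ce^{-2\gamma_0T}$, and hence $|\mathcal R|\le Ce^{-2\gamma_0T}$. Define

$$F=(1-\chi(t-t_1-1))\,P\mathcal R.$$

This load is smooth, takes values in $X_K$, and is supported in $[t_1,t_1+2]$. By (3) and $T\ge(\log K)^3$,

$$\|F(t)\|_\infty\le e^{-\gamma_0T}.\tag{20}$$

**Step 3: the model follows $y$.** We have $P(\mathcal R-F)=\chi(t-t_1-1)P(\mathbf 1_IR)$. Apply Lemma IV.3 to $R$, $W$, $\mathcal DW$ and $\mathcal D^2W$, and use (19). The defect in Lemma III.1 then satisfies $d(t)\le C\epsilon(t)$ on $[0,T]$.

Suppose that the error at some $t_0\le T/2$ is at most $e^{-K^{2/3}}$. By (4), this includes the projected data at $t_0=0$. In Lemma III.1 we obtain

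$$\varepsilon\le e^{\Lambda T-K^{2/3}}+CTKe^{-c\sqrt T},$$

which decays faster than every power of $K$. Consequently,

$$\sup_{t_0\le t\le T}\big(\|Q-y\|_\infty+\|\dot Q-\dot y\|_\infty\big)=o(1).\tag{21}$$

**Step 4: the oscillator follows $q^0$.** The monodromy matrix of $\Omega^2\partial_\varphi^2x+Ax=0$ has determinant one. Near $\xi_0$ it has the eigenvalue one, because $\partial_\varphi U$ is a periodic solution. Its trace is holomorphic in $\xi$, so the trace is identically two. The matrix is therefore unipotent, and its powers grow at most linearly.

Let $\sigma\le\sigma_0$ and $\xi\in\mathcal E(\sigma/(1+t))$. For $t'\le t$, the point $\Omega(\xi)t'$ stays in a fixed strip on which $A$ is holomorphic. Thus the variational propagator between any two times in $[0,t]$ is $O(1+t)$. This proves the assertion about the oscillator in (i).

Now assume also that $\sigma K\le\gamma_0T^2/4$. By (3), (20) and $t_1\ge T/2$, on these ellipses

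$$|F|\le e^{-\gamma_0T+2\sigma K/T}\le e^{-\gamma_0T/2}.$$

For $t\le T+1$, let $m$ be the running maximum of $|q-q^0|+|\dot q-\dot q^0|$. As long as $m$ is small, variation of constants gives

$$m\le CT\big(e^{-\gamma_0T/2}+Tm^2\big).$$

By continuity, $m\le2CTe^{-\gamma_0T/2}$. The solution is holomorphic in $\xi$ by analytic dependence on parameters.

Replace $q$ by $q^0+(1-\chi(t-T))(q-q^0)$, and redefine $F=\ddot q+V'(q)$. Nothing changes for $t\le T$. On $[T,T+1]$ the new load is $O(Te^{-\gamma_0T/2})$, and afterwards $q=q^0$ and $F=0$. This proves the first two properties in (ii).

**Step 5: the variance of the energy.** At time $T$, put $G=H(y,\dot y,\xi)-H_0$. This function vanishes outside $I$, and $I$ has probability $r$. By (18),

$$|G-G_1|\le C_1\delta^2\mathbf 1_I,\qquad G_1=2\,\mathbf 1_I\operatorname{Re}(\alpha h).$$

We claim that, for every fixed smooth $f$,

$$\|G_1\|^2=\delta^2\int_{I'}\sum_j|h_j|^2d\xi+o(1),\qquad\mathbb E[fG_1]=o(1).\tag{22}$$

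The window $w$ is bounded and tends to $\mathbf 1_{I'}$ in $L^1(I)$. The Fourier series of $h$ converges absolutely and uniformly. So it suffices to consider single terms integrated over $I'$. Apart from the displayed diagonal terms, each term has a phase of one of two types:

- $jT\Omega$, with $j\ne0$;
- $\pm lK\arccos\xi+\kappa\Omega$, with $l\in\{1,2\}$ and $\kappa=O(T)$.

Since $T\to\infty$ and $T/K\to0$, one integration by parts shows that these terms tend to zero. This proves (22).

By (22) and the choices of $r$ and $\delta$,

$$\|G\|^2\ge\tfrac14c_2\delta^2r-o(1),\qquad 2\big|\mathbb E[(H_0-H_0(\xi_0))G]\big|\le\tfrac18c_2\delta^2r+o(1).$$

The model satisfies $\frac{d}{dt}\mathbb E[H(Q,\dot Q,\xi)]=\mathbb E[F\dot Q]$. Together with (20) and (21), this gives $\mathbb E[G]=o(1)$. Therefore

$$\operatorname{Var}(H_0+G)-\operatorname{Var}H_0=\|G\|^2+2\,\mathbb E[(H_0-H_0(\xi_0))G]+o(1)\ge\tfrac18c_2\delta^2r-o(1).$$

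By (21), the energy of the model at time $T$ is $H_0+G+o(1)$, uniformly in $\xi$. By Step 4, the exact energy is $H_0+o(1)$. This proves the variance bound in (12). The function $H$ is Lipschitz on the region visited, so $\operatorname{err}_K(T)\ge c\|G\|-o(1)$. This completes (ii), including its last assertion.

**Step 6: sensitivity without a load.** Let $Q^0$ be the solution of the model with $F=0$. Lemma III.1 with $y=q^0$, together with (19), gives

$$\|V''(Q^0)-V''(q^0)\|_\infty\le Ce^{-2\Lambda T}\qquad(t\le T).$$

Let $Y=\mathbf 1_IW^1$, and let $R^1$ be the part of $R$ with $n=1$. By (9), $\ddot Y+V''(q^0)Y=\mathbf 1_IR^1$. Let $x$ solve the linearized model

$$\ddot x+P[V''(Q^0)x]=0,\qquad(x,\dot x)(t_1)=(PY,P\dot Y)(t_1).$$

The difference $z=x-PY$ satisfies

$$\ddot z=-P\big[V''(Q^0)\big(z-(1-P)Y\big)+\big(V''(Q^0)-V''(q^0)\big)Y+\mathbf 1_IR^1\big].$$

Lemma IV.3 gives $\|\ddot z\|\le\Lambda\|z\|+C\epsilon(t)$. Hence $(x,\dot x)(T)=(Y,\dot Y)(T)+o(1)$ in mean square.

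At time $T$ we have $G_1=\dot q^0\dot Y+V'(q^0)Y$. By (22), the norm of $(Y,\dot Y)(T)$ therefore has a positive lower bound. At time $t_1$ that norm is at most $Ce^{-2\gamma_0T}$. Writing $\Phi(t,t')$ for the Jacobian of the model from time $t'$ to time $t$, we obtain

$$\|\Phi(T,t_1)\|\ge ce^{2\gamma_0T}.$$

In an orthonormal Legendre basis, $\Phi$ is symplectic, so $\|\Phi^{-1}\|=\|\Phi\|$. Since $\Phi(T,t_1)=\Phi(T,0)\Phi(t_1,0)^{-1}$,

$$\|\Phi(T,0)\|\,\|\Phi(t_1,0)\|\ge ce^{2\gamma_0T}.$$

For large $K$, one of the two factors is at least $e^{\gamma_0T/2}$. This proves (i). ∎

## References

[1] G. I. Boutselis, Y. Pan, G. De La Torre, and E. A. Theodorou, "Stochastic trajectory optimization for mechanical systems with parametric uncertainties," arXiv:1705.05506, 2017.

[2] D. Xiu and G. E. Karniadakis, "The Wiener–Askey polynomial chaos for stochastic differential equations," *SIAM J. Sci. Comput.*, vol. 24, 2002.

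[3] J. M. Pasini and T. Sahai, "Polynomial chaos based uncertainty quantification in Hamiltonian, multi-time scale, and chaotic systems," arXiv:1307.0065, 2013.

[4] X. Wan and G. E. Karniadakis, "Long-term behavior of polynomial chaos in stochastic flow simulations," *Comput. Methods Appl. Mech. Engrg.*, vol. 195, pp. 5582–5596, 2006.

[5] D. Gottlieb and D. Xiu, "Galerkin method for wave equations with uncertain coefficients," *Commun. Comput. Phys.*, vol. 3, 2008.

[6] M. Branicki and A. J. Majda, "Fundamental limitations of polynomial chaos for uncertainty quantification in systems with intermittent instabilities," *Commun. Math. Sci.*, vol. 11, 2013.

[7] M. Gerritsma, J.-B. van der Steen, P. Vos, and G. Karniadakis, "Time-dependent generalized polynomial chaos," *J. Comput. Phys.*, vol. 229, pp. 8333–8363, 2010.

[8] H. C. Ozen and G. Bal, "Dynamical polynomial chaos expansions and long time evolution of differential equations with random forcing," arXiv:1505.00047, 2015.

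[9] R. Pulch and F. Augustin, "Stability preservation in stochastic Galerkin projections of dynamical systems," *SIAM/ASA J. Uncertain. Quantif.*, vol. 7, 2019.

[10] S. S. Ray, U. Frisch, S. Nazarenko, and T. Matsumoto, "Resonance phenomenon for the Galerkin-truncated Burgers and Euler equations," arXiv:1011.1826, 2010.

[11] C. Bardos and E. Tadmor, "Stability and spectral convergence of Fourier method for nonlinear problems. On the shortcomings of the 2/3 de-aliasing method," arXiv:1308.5314, 2013.

[12] G. Strang, "Accurate partial difference methods II. Non-linear problems," *Numer. Math.*, vol. 6, 1964.

[13] E. Grenier, "On the nonlinear instability of Euler and Prandtl equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.

[14] X. Cabré, E. Fontich, and R. de la Llave, "The parameterization method for invariant manifolds I," *Indiana Univ. Math. J.*, vol. 52, 2003.

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

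[16] P. G. Constantine, D. F. Gleich, and G. Iaccarino, "Spectral methods for parameterized matrix equations," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
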